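# Bank size inequality and the posterior density of reconstructed financial networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandy & Veraart (2017) reconstruct interbank liabilities by conditioning a Bernoulli–exponential random matrix on its row and column sums. These sums are usually thought to say little about the number of links. We ask what the posterior concludes when the link probability is itself given a prior. Consider their conjugate hierarchical model with $n$ banks and fixed hyperparameters, the second Beta parameter being at least one. For all generic admissible sums, the posterior expected number of links per bank is at most $(6+o(1))/\iota$, where $\iota$ is the Atkinson inequality index of bank sizes. Unequal banks are therefore reconstructed as a sparse network even if the true network is complete. If $\iota\to1$, as under Zipf's law, the number of links is asymptotically the smallest possible. For banks of uniformly nearly equal size, with squared coefficient of variation $o(1/\log n)$ and mean size tending to infinity, we determine the posterior link probability to first order. In particular, one observation of the sums estimates it consistently when the data come from the homogeneous model with mean degree much larger than $\log n$.

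**Key words:** Financial network, Bayes, identifiability, transportation polytope, Atkinson index, systemic risk.

## 1 Introduction

The outcome of a network stress test depends on how many counterparties each bank has. Balance sheets do not report this number. They give each bank's total interbank liabilities and assets, which are the row and column sums of the matrix of liabilities.

Gandy & Veraart (2017) model the entries of this matrix as independent variables that are either zero or exponentially distributed, and condition on the sums. Their Proposition 3.1 shows that any positive link probabilities can reproduce the observed sums in expectation if the exponential rates are chosen suitably. This has been read as saying that the sums carry no information about link probabilities (Lebacher et al., 2019, Section 4.1). An apparently cautious response, offered by the conjugate model in Section 3.3.1 of Gandy & Veraart (2017), is to put a prior on a common link probability $p$. One might expect the posterior of $p$ to stay close to this prior. We ask what it actually does.

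We give two answers. First, unequal bank sizes force the posterior onto sparse networks. For generic sums and a Beta$(\alpha,\beta)$ prior with $\beta\ge1$, we bound the posterior mean degree by about $6/\iota$, where $\iota$ is the Atkinson index of the observed sums. The bound holds for every $n$, has exponential tails, and assumes nothing about the true network or the range of bank sizes. It follows from a likelihood inequality that holds for arbitrary link probabilities and rates.

Second, when all banks are close to the average size, we find the value at which the posterior concentrates. Let $\sigma$ be the coefficient of variation of the sums. If $\sigma^2\log n\to0$ and the average size tends to infinity, this value is
$$p^*=\min\Big\{1,\ \frac{2}{1+(n-1)\sigma^2}\Big\}.$$
So the posterior reads the density off the inequality of bank sizes. This is correct if all inequality is due to chance. It can be wrong by a factor of order $n$ otherwise.

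The closest earlier work is that of Gandy & Veraart (2017, 2019). The second paper calibrates the model to a density supplied by the user. Neither gives posterior asymptotics for the density. That second moments of aggregated flows identify parameters is a basic idea of network tomography (Vardi, 1996), where repeated observations are available. Gabrielli et al. (2024) find a critical density below which an ensemble that matches the sums on average fails to match them in typical samples. Their density is an input, and their threshold is a lower bound on it.

Lyu & Mukherjee (2024) study matrices with i.i.d. entries conditioned on tame margins. Their entry distribution is fixed, and their comparison for exact margins costs at least order $n\log n$ in the exponent. Here the entry distribution is being learned, our first result needs no tameness, and the second requires the log-likelihood to within $o(n)$. For $p=1$ the likelihood is essentially the volume of a transportation polytope. Canfield & McKay (2009) give its asymptotics for constant margins and an unrestricted diagonal, and Barvinok & Rudelson (2024) approximate it in general to within $e^{O(n)}$. For $p<1$ it is a sum over all faces of the polytope. Our proofs use the exponential tilting of Barvinok & Hartigan (2010), one density bound of Barvinok & Rudelson (2024), and a discrete version of the control approach to lower bounds of Boué & Dupuis (1998).

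## 2 The network of interbank liabilities

Let $L$ be the $n\times n$ liabilities matrix. Its entries outside a set $E$ of cells are known to be zero. In the *minimal observation setting*, $E$ consists of the $N=n(n-1)$ off-diagonal cells.

We regard $E$ as the edge set of a bipartite graph whose vertex set $V$ consists of the $n$ rows and the $n$ columns. The incidence matrix $B$ maps a matrix to its row and column sums. We observe $b=(l,a)=BL$ and write $A=\sum_i l_i=\sum_j a_j$. A vector in $\mathbb R^V$ is *balanced* if its row and column coordinates have the same total. Balanced vectors form a space of dimension $\nu=2n-1$. Densities on this space refer to the coordinates other than one fixed vertex, the *root*.

**Definition 2.1** (Generic margins). *The margins $b$ are* admissible *if $\mathcal P=\{x\in[0,\infty)^E:Bx=b\}$ is nonempty. They are* generic *if $\sum_{i\in I}l_i=\sum_{j\in J}a_j$ holds only when $I,J$ are both empty or both equal to $\{1,\dots,n\}$.*

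Genericity is condition (11) of Gandy & Veraart (2017). **We assume throughout that $b$ is admissible and generic.** Every point of $\mathcal P$ then has a connected spanning support, because each component of the support must balance. The number $K$ of positive entries is therefore at least $\nu$, with equality at the vertices of $\mathcal P$.

In the *basic model* the $L_e$, $e\in E$, are independent. With probability $p_e$ the entry $L_e$ is exponential with rate $\lambda_e$, and otherwise it is zero. We write $\theta=(p,\lambda)\in(0,1]^E\times(0,\infty)^E$. For a connected spanning $G\subseteq E$ let
$$f_G(y)=\int_{\{x\in[0,\infty)^G:\ Bx=y\}}\ \prod_{e\in G}\lambda_ee^{-\lambda_ex_e}\,dx .$$
Here $dx$ is Lebesgue measure in the coordinates outside a spanning tree. It does not depend on the tree, since $B$ is totally unimodular. The function $f_G$ is the density of the margins given the support $G$, and it is log-concave (Prékopa, 1973). Put $f_G=0$ for all other $G$, which cannot produce generic margins. The likelihood is
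$$Z(\theta)=\sum_{G\subseteq E}\ \prod_{e\in G}p_e\prod_{e\in E\setminus G}(1-p_e)\ f_G(b).\tag{1}$$
Normalising its summands and integrands gives the posterior of $L$.

**Definition 2.2** (Atkinson index). *For $x\in(0,\infty)^n$ let*
$$\mathrm{At}(x)=1-\frac{(\sum_i\sqrt{x_i})^2}{n\sum_i x_i},\qquad\text{and put}\qquad \iota=\max\{\mathrm{At}(l),\mathrm{At}(a)\}.$$

This is the index of Atkinson (1970) with inequality aversion $1/2$. It lies in $[0,1)$ and vanishes only for constant vectors.

## 3 Learning the density from row and column sums

### 3.1 Basic model

Replacing $\theta$ by $r\theta$ with $r<1$ makes links rarer and larger, and leaves every mean $p_e/\lambda_e$ unchanged. First moments cannot distinguish these models. To compare their likelihoods, define the *misfit*
$$\Delta(\theta)=\min_{z\in\mathcal P}\ \sum_{e\in E}\lambda_e\Big(\sqrt{z_e}-\sqrt{p_e/\lambda_e}\Big)^2 .$$
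It vanishes exactly when the mean matrix has the observed margins, and $\Delta(r\theta)=r\Delta(\theta)$.

**Theorem 3.1** (Thinning inequality). *For every $E$, every $\theta$ and every $r\in(0,1]$,*
$$Z(r\theta)\ \ge\ r^{3\nu}\,e^{(1-r)\Delta(\theta)}\,Z(\theta).$$

Proofs for this section are in Appendix A. A dense model with misfit of order $n^2$ thus loses to its own thinned version by a factor exponential in $n^2$.

The constant 3 cannot be lowered. If $E$ is a spanning tree, $p\equiv1$ and $\lambda\to0$, then $Z(r\theta)/Z(\theta)\to r^{2\nu}$ and $\Delta\to\nu$. Letting $r\uparrow1$ shows that 3 is needed.

### 3.2 Hierarchical models

Now let $\theta$ have a prior $\pi$ for which the posterior is proper. We say that $\pi$ *allows thinning with exponent $\kappa\ge0$* if
$$\pi(r\mathcal S)\ge r^\kappa\pi(\mathcal S)\quad\text{for all Borel sets }\mathcal S\text{ and all }r\in(0,1].\tag{2}$$

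**Theorem 3.2** (Posterior misfit). *Under (2),*
$$\mathbb E\big[e^{u\Delta(\theta)}\mid b\big]\le(1-u)^{-(3\nu+\kappa)},\qquad 0\le u<1.$$
*In particular, $\mathbb E[\Delta(\theta)\mid b]\le3\nu+\kappa$.*

From here on we work in the minimal observation setting. The *conjugate model* has $p_e=p$ and $\lambda_e=\lambda$ for all $e$, with independent priors $p\sim\mathrm{Beta}(\alpha,\beta)$ and $\lambda\sim\mathrm{Gamma}(\gamma,\delta)$, where $\delta$ is the rate. In asymptotic statements the four hyperparameters are fixed and positive, and the margins depend on $n$.

**Corollary 3.3** (Sparsity). *Consider the conjugate model with $\beta\ge1$ and $\iota>0$. Put $m=3\nu+\alpha+\gamma$. Then, for all $x\ge1$,*
$$\mathbb E[p\mid b]\le\frac{m}{\iota N},\qquad 
\mathbb P\Big(p\ge\frac{xm}{\iota N}\ \Big|\ b\Big)\le(xe^{1-x})^m,\qquad
\mathbb E[K\mid b]\le\Big(1+\frac{\alpha+\beta}{N}\Big)\frac m\iota .$$

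The posterior of $p$ therefore collapses to zero whenever $n\iota\to\infty$. The prior enters $m$ only through $\alpha+\gamma$, which competes with $6n$.

For fixed $\iota$ the constant can be improved, and the improved bound is attained as $\iota\to1$.

**Theorem 3.4** (Minimum density). *Consider the conjugate model with $\beta\ge1$. If $\iota\to\iota_\infty\in(0,1]$, then*
$$\limsup_{n\to\infty}\frac{\mathbb E[K\mid b]}{n}\le\frac{2}{1-\sqrt{1-\iota_\infty}}\le\frac4{\iota_\infty}.$$
*In particular, $\mathbb E[K\mid b]/(2n-1)\to1$ if $\iota\to1$.*

If the $i$th largest row sum is comparable to $1/i$ times the largest, as in Zipf's law, then $1-\iota=O(1/\log n)$. The Bayesian reconstruction then has asymptotically the fewest links possible. This is the objective of the minimum density method of Anand et al. (2015).

Theorem 3.2 also constrains tiered models. Partition the banks into tiers, and give each block of the matrix an independent conjugate prior with $\beta\ge1$. Then (2) holds with $\kappa$ equal to the sum of all the $\alpha$'s and $\gamma$'s. Expected row sums are constant within a tier. The triangle inequality, applied in each row, gives
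$$\Delta\ \ge\ \Big(\min_e\lambda_e\Big)\sum_{\text{tiers }g}A_g\,\mathrm{At}(l^{(g)}),$$
where $l^{(g)}$ lists the row sums in tier $g$ and $A_g$ is their total. Suppose there are boundedly many tiers and the sum on the right is of order $A$. Then in at least one block the mean size $1/\lambda_e$ of a link is of order at least $A/n$, the size of an average bank.

### 3.3 Identifiability

We next locate the posterior when the banks are of similar size. Let
$$\xi_v=\frac{nb_v}{A}-1\quad(v\in V),\qquad\sigma^2=\frac1{2n}\sum_{v\in V}\xi_v^2 .$$

**Theorem 3.5** (Posterior link probability). *Consider the conjugate model. Suppose that $\max_v|\xi_v|\to0$, $\sigma^2\log n\to0$ and $A/n\to\infty$. Let $p^*=\min\{1,\,2/(1+(n-1)\sigma^2)\}$. Then, in posterior probability,*
$$p/p^*\to1\qquad\text{and}\qquad K/(Np^*)\to1 .$$

The margins here are deterministic and need not be typical of any model. The assumption on $A/n$ makes the prior scale $\delta$ negligible.

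Taylor expansion gives $\mathrm{At}(l)+\mathrm{At}(a)=(1+o(1))\sigma^2/2$. If in addition $n\sigma^2\to\infty$, the theorem therefore says that
$$\frac Kn\ \sim\ \frac1{\mathrm{At}(l)+\mathrm{At}(a)} .$$
So the order $1/\iota$ in Corollary 3.3 is sharp.

**Corollary 3.6** (Consistency). *Draw $L$ from the basic model with a common fixed rate and a common link probability $p_0=p_0(n)$ such that $np_0/\log n\to\infty$. The margins are then generic with probability tending to one. In the conjugate model, $\mathbb P(|p/p_0-1|>\varepsilon\mid b)\to0$ in probability for every $\varepsilon>0$.*

This does not contradict Proposition 3.1 of Gandy & Veraart (2017), which concerns first moments and unrestricted rates.

## 4 Applications to systemic risk assessment

### 4.1 Size of the effect

The eleven row sums in Table 2 of Gandy & Veraart (2017) have Atkinson index about $0.123$. At $n=11$ our bounds are uninformative. Consider instead $1000$ banks with the same index, and take $\alpha=\beta=\gamma=1$. The prior of $p$ is uniform, but Corollary 3.3 with $x=1.1$ gives
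$$\mathbb P(p>0.054\mid b)<10^{-12},$$
whatever network produced the data.

### 4.2 Stress testing

Suppose bank $j$ has net worth $\vartheta a_j$. Each bank is independently made insolvent by a shock with probability $q\in(0,1)$, and the others are not shocked. Defaulting banks pay nothing. This is the zero-recovery case of Rogers & Veraart (2013), and we use the greatest clearing vector. A default of an unshocked bank is called contagious.

**Proposition 4.1.** *Under the assumptions of Theorem 3.4, the posterior expected fraction of contagious defaults has lower limit at least $q(1-q)(1-4\vartheta/\iota_\infty)$. If the true network satisfies $L_{ij}\le Ca_j/n$ and $q<\vartheta$, then the true probability of any contagious default is at most $n\exp(-2(\vartheta-q)^2n/C)$.*

*Proof.* At most $\vartheta K$ banks have $1/\vartheta$ or more debtors. Every other bank has a single exposure larger than its net worth, and so defaults by contagion with probability at least $q(1-q)$. Theorem 3.4 gives the first claim.

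In the true network $\sum_iL_{ij}^2\le Ca_j^2/n$. By Hoeffding's inequality, the loss of bank $j$ from shocked banks exceeds $\vartheta a_j$ with probability at most $\exp(-2(\vartheta-q)^2n/C)$. If this happens for no bank, the cascade does not start. ∎

For example, let $L_{ij}=x_ix_j$ for $i\neq j$, with half of the $x_i$ equal to $1$ and half equal to $100$. Perturb the entries by relative amounts $o(1)$ to make the margins generic. The true network is complete and $\iota_\infty>0.4$. For large $n$ the posterior expects fewer than nine links per bank. With $\vartheta=0.05$ and $q=0.04$ it predicts contagious defaults for a positive fraction of the banks, while with high probability there are none.

## 5 Conclusion

In the conjugate model, a prior on the link probability does not preserve uncertainty about the density of a large network of unequal banks. The model explains differences in size by making links scarce. The results do not apply when the density is fixed externally, as in the empirical examples of Gandy & Veraart (2017) and the calibration of Gandy & Veraart (2019). They give a reason to keep doing so.

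We have not determined the limiting mean degree when $\iota$ tends to a value in $(0,1)$. Nor do we have a matching lower bound when $\iota\to0$ outside the range of Theorem 3.5.

## A Proofs

The main step relates the posterior probability of a link to its posterior mean size.

**Lemma A.1.** *In the basic model suppose that all $p_e<1$. Put*
$$q_e=\mathbb P(L_e>0\mid b),\qquad z_e=\mathbb E[L_e\mid b],\qquad x_e=\frac{p_e(1-q_e)}{1-p_e},\qquad y_e=\lambda_ez_e .$$
*There are numbers $g_e\ge0$ with $\sum_eg_e=\nu$ such that $q_e-g_e\le\sqrt{x_ey_e}$ for all $e$.*

*Proof.* Fix $G$ such that $\mathcal P_G=\{w\in[0,\infty)^G:Bw=b\}$ is nonempty. The support of any point of $\mathcal P_G$ contains a spanning tree, so all coordinates outside that tree can be increased slightly. Hence $\mathcal P_G$ has dimension $|G|-\nu$ and contains a strictly positive point. The same applies to $G-e$. So the facets of $\mathcal P_G$ are the nonempty sets $\mathcal P_{G-e}$, and these are distinct.

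For $e\in G$ put
$$\mu_e=\mathbb E[L_e\mid G,b],\qquad h_e=\lambda_ef_{G-e}(b)/f_G(b).$$
If $h_e>0$, then $L_e$ given $(G,b)$ has a log-concave density $\rho$ on $[0,\infty)$ with $\rho(0)=h_e$. Integrating $\rho(0)\rho(s+t)\le\rho(s)\rho(t)$ over $s,t\ge0$ gives
$$0\le h_e\mu_e\le1.\tag{3}$$

Apply the divergence theorem on $\mathcal P_G$ to the field $(w-\mu)\prod_{e\in G}\lambda_ee^{-\lambda_ew_e}$. Its divergence is the product multiplied by $|G|-\nu-\sum_e\lambda_e(w_e-\mu_e)$. This integrates to $(|G|-\nu)f_G(b)$, because $\mu$ is the mean. Using a spanning tree that avoids $e$, the flux through $\mathcal P_{G-e}$ is $\mu_e\lambda_ef_{G-e}(b)$. Thus
$$\sum_{e\in G}h_e\mu_e=|G|-\nu.\tag{4}$$
This is a weighted form of the pyramid formula for volume. It also holds when $|G|=\nu$, since all $h_e$ then vanish.

Put $h_e=\mu_e=0$ for $e\notin G$, and let $g_e=q_e-\mathbb E[h_e\mu_e\mid b]$. By (3) and (4), $g_e\ge0$ and $\sum_eg_e=\nu$. Reindexing (1) by $G-e$ gives $\mathbb E[h_e\mid b]=\lambda_ex_e$. Finally, by (3) and Cauchy–Schwarz,
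$$q_e-g_e\le\mathbb E\big[\sqrt{h_e\mu_e}\mid b\big]\le\sqrt{\lambda_ex_ez_e}.\qquad∎$$

*Proof of Theorem 3.1.* By continuity we may assume that all $p_e<1$. Differentiating (1) gives
$$\frac{d}{dr}\log Z(r\theta)\Big|_{r=1}=\sum_e(2q_e-x_e-y_e).$$
Drop the index $e$. We claim that
$$2q-x-y\le3g-(\sqrt y-\sqrt p)^2.\tag{5}$$
Lemma A.1 gives $2q-x-y\le2g-(\sqrt x-\sqrt y)^2$, and $x-p$ has the sign of $p-q$. There are three cases.

- If $(q-p)(y-p)\ge0$, then $p$ lies between $x$ and $y$, and (5) follows.
- If $q<p<y$, then $x>p$. So $2q-x-y\le p-y\le-(\sqrt y-\sqrt p)^2$.
- If $y<p<q$, then $x<p$. So $g\ge p-\sqrt{py}\ge(\sqrt p-\sqrt y)^2$, and (5) follows from $2q-x-y\le2g$.

Since $z\in\mathcal P$, summing (5) bounds the derivative by $3\nu-\Delta(\theta)$. Applying this at $r\theta$ gives $\frac d{dr}\log Z(r\theta)\le3\nu/r-\Delta(\theta)$. Integrate from $r$ to $1$. ∎

*Proof of Theorem 3.2.* By (2) and Theorem 3.1,
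$$\int Z\,d\pi\ \ge\ r^\kappa\int Z(r\theta)\,\pi(d\theta)\ \ge\ r^{\kappa+3\nu}\int e^{(1-r)\Delta}Z\,d\pi .$$
Take $r=1-u$. The bound on the mean follows from Jensen's inequality as $u\downarrow0$. ∎

*Proof of Corollary 3.3.* The prior density is proportional to $p^{\alpha-1}(1-p)^{\beta-1}\lambda^{\gamma-1}e^{-\delta\lambda}$. Since $\beta\ge1$, (2) holds with $\kappa=\alpha+\gamma$. Cauchy–Schwarz within each row, or within each column, gives
$$\sum_e\sqrt{z_e}\le\sqrt{(1-\iota)NA}\qquad(z\in\mathcal P).\tag{6}$$
Hence
$$\Delta\ \ge\ Np-2\sqrt{(1-\iota)Np\,\lambda A}+\lambda A\ \ge\ \iota Np .$$
Theorem 3.2 gives the first bound. Markov's inequality with $u=1-1/x$ gives the second. Given $L$, the parameters are independent with
$$p\sim\mathrm{Beta}(\alpha+K,\beta+N-K),\qquad\lambda\sim\mathrm{Gamma}(\gamma+K,\delta+A).\tag{7}$$
So $\mathbb E[K\mid b]\le(\alpha+\beta+N)\,\mathbb E[p\mid b]$, which gives the third. ∎

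*Proof of Theorem 3.4.* Lemma A.1 and (6) give
$$\mathbb E[K\mid p,\lambda,b]\le\nu+\sqrt{(1-\iota)\,Np\,\lambda A/(1-p)} .$$
By Corollary 3.3, the event $p>n^{-1/2}$ has exponentially small posterior probability, so it contributes $o(1)$ to $\mathbb E[K\mid b]$. By (7), the posterior means of $Np$ and $\lambda A$ are both at most $\mathbb E[K\mid b]+\alpha+\gamma$. Cauchy–Schwarz therefore yields
$$\mathbb E[K\mid b]\le\nu+o(1)+(1+o(1))\sqrt{1-\iota}\,\big(\mathbb E[K\mid b]+\alpha+\gamma\big).$$
Rearrange, and recall that $K\ge\nu$. ∎

*Proof of Theorem 3.5.* We use Proposition B.1 below. It is stated for arbitrary sequences, so it holds uniformly on the parameter sets considered here.

Put $c=(n-1)p$ and $\phi=c/(2-p)\in(0,n-1]$. The function $F(\phi)=\log(\phi/2\pi)-\phi\sigma^2$ is maximised at $\phi^*=\min\{n-1,\sigma^{-2}\}$, which corresponds to $p=p^*$. Our assumptions give $\phi^*/\log n\to\infty$.

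Both distributions in (7) have relative variance at most $1/\nu$, and $\delta/A\to0$. Hence $Np/K\to1$ and $\lambda A/K\to1$ in posterior probability. We may thus restrict to $|\lambda A/(Np)-1|\le\varepsilon_n$ for some $\varepsilon_n\to0$. This region has prior mass $O((N/A)^\gamma)$.

By scaling, $Z(p,\lambda)$ equals $\lambda^\nu$ times the unit-rate likelihood of the margins $\lambda b$. These margins have mean $\lambda A/n=(1+o(1))c$. Put $\widetilde Z=(A/n)^\nu Z$.

For the denominator of the posterior, restrict to $(1-1/n)p^*\le p\le p^*$ and $|\lambda A/n-c|\le1$. This set has prior mass at least $(N/A)^\gamma e^{-o(n)}$, because $\delta\lambda=o(n)$ on it. There Proposition B.1(iii) gives
$$n^{-1}\log\widetilde Z\ge F(\phi^*)-o(1),\qquad\text{where }F(\phi^*)\ge\log\frac{\phi^*}{2\pi e}.$$

For the numerator, first suppose $c\le\phi^*/1600$. Part (i) gives $\widetilde Z\le(2c)^\nu(16/c)^n\le(\phi^*/25)^n$ for large $n$. This is negligible because $25>2\pi e$. For larger $c$, put $x=\phi/\phi^*$. Part (ii) gives
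$$n^{-1}\log\widetilde Z\le F(\phi)+o(1)(1+x)\le F(\phi^*)+\log x-x+1+o(1)(1+x).$$
Therefore $|x-1|>\varepsilon$ has vanishing posterior probability for every $\varepsilon>0$. Since $p=2\phi/(n-1+\phi)$, we obtain $p/p^*\to1$, and hence also $K/(Np^*)\to1$. ∎

*Proof of Corollary 3.6.* The support is connected with probability tending to one. Given a connected support, the margins have a density and are almost surely generic. Bernstein's inequality gives $\max_v|\xi_v|\to0$ and $A/n\to\infty$ in probability.

The row sums are i.i.d. with bounded kurtosis and squared coefficient of variation $(2-p_0)/((n-1)p_0)$. The same holds for the column sums. By Chebyshev's inequality, the ratio of $\sigma^2$ to this quantity tends to one in probability. Hence $p^*/p_0\to1$, and Theorem 3.5 applies along almost surely convergent subsequences. ∎

## B The likelihood for banks of similar size

In this appendix $E$ is the set of off-diagonal cells, $p_e=p$ and $\lambda_e=1$. Let $P$ be the law of the resulting matrix $X$, and put
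$$c=(n-1)p,\qquad\omega=p(2-p),\qquad s^2=(n-1)\omega\in[c,2c].$$
We write $|\cdot|$ for the Euclidean norm and $D$ for the degree vector of the support $G$. For $u\in\mathbb R^V$, we write $u_e$ for the sum of $u$ over the two endpoints of $e$.

**Proposition B.1.** *(i) For all $p$ and $b$, $Z\le(16/c)^n$.*

*Now suppose that $c/\log n\to\infty$ and $b=\bar b(\mathbf 1+\xi)$. Assume that $\bar b/c\to1$, that $|\xi|_\infty\to0$, and that $\xi$ sums to zero over the rows and over the columns.*

*(ii) We have*
$$\log Z\le-n\log(2\pi s^2)-(1-o(1))\frac{c^2|\xi|^2}{2s^2}+o(n).$$

*(iii) If also $|\bar b-c|\le1$ and $c|\xi|^2=O(n)$, then*
$$\log Z\ge-n\log(2\pi s^2)-\frac{c^2|\xi|^2}{2s^2}-o(n).$$

We will tilt entries by $e^{xX_e-\psi(x)}$, where $\psi(x)=\log(1-p+p/(1-x))$ and $|x|\le1/4$. The tilted entry is positive with probability $p/(1-(1-p)x)$, which is $p(1+O(x))$ and at least $p/2$. When positive it is exponential with rate $1-x$. Moreover,
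$$\psi'(0)=p,\qquad\psi''(0)=\omega,\qquad\psi'''(x)=O(p).\tag{8}$$

### B.1 Upper bounds

*Proof of (i).* Barvinok & Rudelson (2024, Section 4.6) prove the following. If $M$ has full row rank $\nu$ and $Y$ has independent standard exponential coordinates, then the density of $MY$ is at most $1.19^\nu\det(MM^\top)^{-1/2}$. By the matrix-tree theorem, $f_G\le1.19^\nu\tau(G)^{-1/2}$, where $\tau(G)$ counts spanning trees.

Assign each cell $(i,j)$ to its endpoint of smaller index. Let $d_v$ be the number of edges of $G$ assigned to $v$. These numbers are independent, and $d_v\sim\mathrm{Bin}(n-i,p)$ if $v$ has index $i$.

Choosing one assigned edge at each $v$ with $d_v\ge1$ gives a forest. If $G$ is connected, each such forest extends to a spanning tree, and a tree contains at most $2^\nu$ forests. Thus $\tau(G)\ge2^{-\nu}\prod_v\max(d_v,1)$. Also
$$\mathbb E\max(d_v,1)^{-1/2}\le\Big(\mathbb E\frac2{1+d_v}\Big)^{1/2}\le\Big(\frac2{(n-i+1)p}\Big)^{1/2}.$$
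Hence $Z\le(1.19\sqrt2)^\nu(2/p)^n/n!\le(16/c)^n$. ∎

*Proof of (ii).* **Step 1: tilting.** Put $u=c\xi/s^2$ and tilt entry $e$ by $u_e$. Let $Z_u$ be the resulting likelihood. Then
$$Z=Z_u\exp\Big(\sum_e\psi(u_e)-u\cdot b\Big).$$
We have $\sum_eu_e=0$ and $\sum_eu_e^2=(n+O(1))|u|^2$. By (8), the exponent is $-(1+o(1))c^2|\xi|^2/(2s^2)$. It remains to show that $Z_u\le(2\pi s^2)^{-n}e^{o(n)}$.

**Step 2: smoothing.** Let $Y$ be a balanced random vector whose non-root coordinates are independent, with triangular density on $[-n^{-4},n^{-4}]$. The characteristic function $\Psi$ of this density satisfies $0\le\Psi\le1$ and $\int\Psi=2\pi n^4$.

For connected $G$, routing along a spanning tree writes $Y=Bw$ with $w$ supported on $G$ and $|w|_\infty\le|Y|_1\le n^{-2}$. Translation by $n^{-2}\mathbf 1_G+w$ preserves nonnegativity, and all tilted rates are at most 2. In the tilted model this gives
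$$f_G(b)\le e^4f_G(b+n^{-2}D+Y).$$
Average over $Y$ and $G$. Then $Z_u$ is at most $e^4$ times the density of $BX'-Y$ at $b$, where $X'_e=X_e-n^{-2}\mathbf 1\{X_e>0\}$.

Let $\chi_e$ be the characteristic function of $X_e'$, and fix a small $\eta>0$. There is $t_0>0$ with $t_0^2\le\eta$ such that, for large $n$,
$$|\chi_e(t)|\le e^{-\omega'g(t)/2},\qquad g(t)=\min(t^2,t_0^2),\quad\omega'=(1-\eta)\omega .$$
Indeed, $|\chi_e(t)|^2=1-(1+o(1))\omega t^2+O(pt^4)$, which handles $|t|\le t_1$ for a small $t_1=t_1(\eta)$. For $|t|\ge t_1$, the modulus of the exponential characteristic function gives $|\chi_e(t)|\le1-pt_1^2/8$. So any sufficiently small $t_0\le t_1/3$ works.

Apply Fourier inversion, with variables $x_i$ for the rows and $-y_j$ for the columns. The root variable is fixed at zero. Adding the diagonal cells costs at most $e^{\eta n}$, so
$$Z_u\le\frac{e^{4+\eta n}}{(2\pi)^\nu}\int e^{-\omega'\mathcal W/2}\prod\Psi,\qquad\mathcal W=\sum_{i,j}g(x_i-y_j),\tag{9}$$
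where the product has one factor for each non-root variable.

**Step 3: the integral.** The region $\mathcal W\ge\eta t_0^2n^2/128$ contributes at most $e^{-\omega'\eta t_0^2n^2/256}(2\pi n^4)^\nu$. This is negligible because $n\omega/\log n\to\infty$.

Elsewhere, call $(i,j)$ far if $|x_i-y_j|>t_0/8$. There are fewer than $\eta n^2/2$ far pairs. Choose a row in at most $\eta n/2$ far pairs, and let $J$ be the set of columns not far from it. Choose a column of $J$ in at most $\eta n$ far pairs, and let $I$ be the set of rows not far from it. Then $|I|,|J|\ge(1-\eta)n$. The sets $\{x_i\}_{i\in I}$ and $\{y_j\}_{j\in J}$ have diameter at most $t_0/4$, and $|x_i-y_j|\le t_0$ on $I\times J$.

There are $e^{O(n\eta\log(1/\eta))}$ choices of $(I,J)$. Fix one, and discard the terms of $\mathcal W$ with $i\notin I$ and $j\notin J$. Let $\bar y$ be the mean of $y$ over $J$. For $i\notin I$, considering separately $|x_i-\bar y|\le3t_0/4$ and its complement gives
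$$\sum_{j\in J}g(x_i-y_j)\ge|J|\min\{(x_i-\bar y)^2,\ t_0^2/4\}.$$
Integrating out $x_i$ therefore costs at most
$$\sqrt{2\pi/(\omega'|J|)}+2\pi n^4e^{-\omega'|J|t_0^2/8}\le(1+O(\eta))\sqrt{2\pi/s^2}.$$
The same holds for each $y_j$ with $j\notin J$.

What remains is bounded by a Gaussian integral for the complete bipartite graph on $I,J$. With one variable held fixed, the matrix-tree theorem evaluates it as
$$(2\pi/\omega')^{(|I|+|J|-1)/2}\big(|I|^{|J|-1}|J|^{|I|-1}\big)^{-1/2}.$$
If the root belongs to $I$ or $J$, it is the fixed variable. Otherwise, discard the root's terms and integrate the fixed variable against $\Psi$, at polynomial cost.

The integral in (9) is thus at most $(2\pi/s^2)^n\exp(O(n\eta\log(1/\eta))+o(n))$. Let $\eta\downarrow0$. ∎

### B.2 Lower bound

We first need a rough bound for a fixed, well-connected support. Call $G$ *expanding* if its degrees are at most $2c$ and every $U\subset V$ with $|U|\le n$ has at least $c|U|/10$ edges leaving it.

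**Lemma B.2.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. If $c\ge1$, $G$ is expanding, $y$ is balanced and $|y-D|_\infty\le\varepsilon_0c$, then*
$$\log f_G(y)\ge-\tfrac\nu2\log c-Cn-C|y-D|^2/c .$$

*Proof.* Put $H(x)=\min(x^2,|x|)$. On the set where all $u_e>-1$, consider
$$\Lambda(u)=\sum_{e\in G}\log(1+u_e)-u\cdot y\ \le\ u\cdot(D-y)-\tfrac14\sum_{e\in G}H(u_e).$$
Let $w$ equal $u$ on the rows and $-u$ on the columns. Adding a constant to $w$ does not change $\Lambda$, so assume that $w$ has median zero.

We use the usual Cheeger argument. Apply expansion to the level sets of $\operatorname{sgn}(w_v)H(w_v)$. With $\bar w_e=\min\{1,\max_{v\in e}|w_v|\}$, this gives
$$\frac c{10}\sum_vH(w_v)\le2\sum_{e\in G}|u_e|\bar w_e\le160\sum_{e\in G}H(u_e)+\frac c{20}\sum_vH(w_v).$$
The second inequality uses $|u_e|\bar w_e\le80H(u_e)+\bar w_e^2/80$, $\bar w_e^2\le\sum_{v\in e}H(w_v)$ and the degree bound.

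Take $\varepsilon_0=1/25600$. Since $|w_v||D_v-y_v|\le\varepsilon_0cH(w_v)+(D_v-y_v)^2/(\varepsilon_0c)$, we obtain
$$\Lambda(u)\le\frac{|y-D|^2}{\varepsilon_0c}-\varepsilon_0c\sum_vH(w_v).$$
So $\Lambda$ attains a maximum $\Lambda^*\le|y-D|^2/(\varepsilon_0c)$. At a maximiser, $z_e=1/(1+u_e)$ satisfies $Bz=y$, and $\Lambda^*=\sum_{e\in G}(z_e-1-\log z_e)$.

Give the edges of $G$ independent exponential weights with means $z_e$. Their margins have a log-concave density with mean $y$, and its value at $y$ is $e^{\Lambda^*}f_G(y)$. By Jensen's inequality, the logarithm of this value is at least minus the entropy. The Gaussian bound on entropy then gives
$$\Lambda^*+\log f_G(y)\ge-\frac12\sum_{v\ne\text{root}}\log\Big(2\pi e\sum_{e\ni v}z_e^2\Big).$$
Let $\Lambda_v=\sum_{e\ni v}(z_e-1-\log z_e)$, so that $\sum_v\Lambda_v=2\Lambda^*$. From $z\le2+2(z-1-\log z)$ we get $\sum_{e\ni v}z_e^2\le16c+8\Lambda_v^2\le16c\,e^{2\Lambda_v}$. Hence $\log f_G(y)\ge-\frac\nu2\log(32\pi ec)-3\Lambda^*$. ∎

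*Proof of (iii).* We generate the matrix in stages, tilting each stage so as to move the margins towards $b$. Log-concavity then turns closeness to $b$ into a density bound at $b$.

Fix a large integer $k$ and put $T=k^2$. All $o(\cdot)$ terms refer to $n\to\infty$ with $k$ fixed. Constants in $O(\cdot)$ do not depend on $k$ unless indicated.

**Step 1: construction.** Let $\Pi$ be the orthogonal projection onto constant vectors. Partition $E$ into $E_1,\dots,E_T$ so that their incidence matrices satisfy $\|B_t\|^2\le3n/T$ and
$$B_tB_t^\top=(n/T)(\mathrm{Id}+\Pi)+o(n)\tag{10}$$
in operator norm on balanced vectors. A uniformly random partition does this with high probability. Its degrees are $n/T+o(n)$, and its centred indicator matrices have norm $o(n)$.

Put $R_0=b-c\mathbf 1$, $m_t=T+k-t$ and $M_t=R_t/m_t$. At stage $t$, draw the entries in $E_t$ independently, with the tilts given by the vertex vector $u^{(t)}=(T/s^2)M_{t-1}$. Then set
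$$R_t=R_{t-1}-B_t(X_e-p)_{e\in E_t}.$$
Thus $R_T=b-BX$. Let $W_t$ be $B_t(X_e)_{e\in E_t}$ minus its conditional mean.

Choose $\varepsilon_n\to0$ such that $|R_0|_\infty\le\varepsilon_nc$ and $\varepsilon_n^2c/\log n\to\infty$. If ever $|W_t|_\infty>\varepsilon_nc$, set all later tilts to zero. Until then, induction gives $|R_t|_\infty=O_k(\varepsilon_nc)$, so all tilts are uniformly $o(1)$. By Bernstein's inequality, this stopping has probability smaller than every power of $n$. Fourth moments are polynomially bounded, so it contributes $o(1)$ to the second moments below. Call the resulting law $Q$.

**Step 2: second moments and relative entropy.** By (8) and (10), before stopping,
$$M_t=M_{t-1}-\big(W_t+\Pi M_{t-1}+o(|M_{t-1}|)\big)/m_t .$$
We have $\mathbb E_Q|W_t|^2=2ns^2/T+o(nc)$ and $\mathbb E_Q|\Pi W_t|^2=O(c)$. Also $|R_0|^2=c^2|\xi|^2+o(nc)=O(nc)$ and $|\Pi R_0|^2=O(n)$. By induction, $\mathbb E_Q|\Pi M_t|^2=o(nc)$ and
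$$\mathbb E_Q|M_t|^2=\frac{|R_0|^2}{m_0^2}+\frac{2ns^2}T\sum_{j=m_t}^{m_0-1}\frac1{j^2}+o(nc).$$
Since $R_T=kM_T$, this gives
$$\mathbb E_Q|R_T|^2\le\frac{2ns^2}k\big(1+O(1/k)\big)+o(nc).\tag{11}$$

A tilt $x$ has relative entropy $x\psi'(x)-\psi(x)=\frac12\omega x^2(1+O(x))$. By the chain rule and (10),
$$\begin{aligned}\mathrm{KL}(Q\|P)&=\frac T{2s^2}\sum_{t=0}^{T-1}\mathbb E_Q|M_t|^2+o(n)\\&\le\frac{|R_0|^2}{2s^2}+n\sum_{j=k+1}^{T+k-1}\frac{j-k}{j^2}+o(n)\\&\le\frac{c^2|\xi|^2}{2s^2}+n\Big(\log k-1+\frac3k\Big)+o(n).\end{aligned}\tag{12}$$

**Step 3: the support.** The vector $D-c\mathbf 1$ is a sum of martingale increments, with total second moment $O(nc)$, and of conditional means. At stage $t$ the conditional mean has norm $O(p\|B_t\|^2|u^{(t)}|)=O(|M_{t-1}|)$. Cauchy–Schwarz and the sum computed in (12) give
$$\mathbb E_Q|D-b|^2=O(nc\log k).\tag{13}$$
Bernstein's inequality also gives $|D-c\mathbf 1|_\infty=O_k(\varepsilon_nc)$ with high probability.

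Each entry is positive with conditional probability at least $p/2$. So $G$ can be coupled to contain a graph with independent edges of probability $p/2$. A set $U$ with $|U|\le n$ has at least $|U|(n/2-1)$ cells of $E$ leaving it. By Chernoff's bound, fewer than $c|U|/10$ of them are present with probability at most $e^{-c|U|/40}$. A union bound shows that $G$ is expanding with high probability.

Hence there is an event $\Omega$ with $Q(\Omega)\to1$ on which $G$ is expanding and both $|D-b|_\infty$ and $|R_T|_\infty$ are $o(c)$. Put $Q'=Q(\cdot\mid\Omega)$. The bounds (11)–(13) remain valid for $Q'$. For (12), use
$$\mathrm{KL}(Q'\|P)\le\frac{\mathrm{KL}(Q\|P)+1}{Q(\Omega)}-\log Q(\Omega).$$

**Step 4: exact margins.** All expectations are now under $Q'$. Put $\varepsilon=k^{-1/2}$, $S=BX$ and $y=b+(\varepsilon^{-1}-1)R_T$. Then $b=(1-\varepsilon)S+\varepsilon y$, so
$$\log f_G(b)\ge(1-\varepsilon)\log f_G(S)+\varepsilon\log f_G(y).$$
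Lemma B.2 applies on $\Omega$ for large $n$. With (11) and (13) it gives
$$\mathbb E\log f_G(y)\ge-n\log c-O(n\log k).$$

Write $\mathrm{Ent}$ for differential entropy, and $Q'_G,P_G$ for the laws of the support. Jensen's inequality in (1) gives
$$\log Z\ge\mathbb E\log f_G(b)-\mathrm{KL}(Q'_G\|P_G).$$
Moreover,
$$\mathbb E\log f_G(S)=-\mathrm{Ent}(S\mid G)-\mathbb E\,\mathrm{KL}(Q'_{S\mid G}\|f_G).$$
The two relative entropies are nonnegative and sum to at most $\mathrm{KL}(Q'\|P)$. By (11) and the Gaussian bound on entropy,
$$\mathrm{Ent}(S\mid G)\le n\log(2\pi es^2/k)+O(n/k)+o(n).$$
Combining these estimates with (12), the terms $n(\log k-1)$ cancel, and
$$\log Z\ge-n\log(2\pi s^2)-\frac{c^2|\xi|^2}{2s^2}-O\Big(\frac{n\log k}{\sqrt k}\Big)-o(n).$$
Let $n\to\infty$ and then $k\to\infty$. ∎
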